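# Off-Policy Evaluation and Learning for General Transportability under Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *off-policy evaluation* (OPE) and *off-policy learning* (OPL) for a target environment, using observational and experimental data from several environments with hidden confounding. Graphical algorithms decide when a policy value is transportable. However, transportability alone gives no convergence rate, and existing estimators require smoothness or rate conditions on nuisance functions. We show that independence of the causal mechanisms can replace these conditions. Suppose that the mechanisms are drawn independently from arbitrary priors and that their densities are bounded above and below. Then the posterior mean of **every** transportable policy value has error $O(n^{-1/4})$, with sub-Gaussian tails and a constant that depends on neither the priors nor the state spaces. The exponent is sharp: for one five-variable diagram and one prior, every estimator has error at least $n^{-1/4-o(1)}$. We also give a graphical condition for the rate $n^{-1/2}$, and show that the efficiency bound is attained on average in every diagram without hidden confounding. Finally, we derive regret bounds that allow a misspecified prior.

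## 1 Introduction

In medicine, advertising, and public policy, a decision rule is often deployed in a population other than the one that produced the data. OPE estimates the expected reward of such a rule, and OPL searches for a rule with a high expected reward. Kato et al. (2020) studied both problems under a covariate shift. They derived the efficiency bound and attained it when the product of two nuisance errors is $o_p(n^{-1/2})$. They left open the estimation problem for general *transportability*, which allows several environments, limited experiments, and hidden confounders (Bareinboim & Pearl, 2014).

The basic obstacle is that an identified quantity need not be estimable at any rate. Even with one adjustment covariate and bounded densities, no estimator is uniformly consistent (Robins & Ritov, 1997; Ritov et al., 2014, Section 2.1). The usual remedy restricts the complexity of the nuisance functions, which becomes harder to justify as the dimension grows.

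These counterexamples also require coordination: the design and the reward oscillate together at a fine scale. Causal modeling commonly postulates that distinct mechanisms are generated independently (Spiegelhalter & Lauritzen, 1990; Janzing & Schölkopf, 2010). We ask whether this postulate, with no restriction on complexity, makes every transportable policy value estimable, and at what rate.

**Contributions:** First, we show that the rate can be as slow as $n^{-1/4-o(1)}$, even though the efficiency bound is finite (Section 3). Second, we prove that $n^{-1/4}$ is attained for every transportable policy value and every product prior (Section 4). Together, these results determine the worst-case exponent. Third, we identify diagrams in which the same estimator is $\sqrt n$-consistent or attains the efficiency bound (Section 5). Fourth, we obtain regret bounds for OPL (Section 6). The proofs are in Appendix A.

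**Related work:** Semiparametric methods for hidden-variable graphs and data fusion include those of Jung et al. (2021), Bhattacharya et al. (2022), and Li & Luedtke (2023). Their guarantees require nuisance convergence rates. Nabi et al. (2026) study efficiency under graphical constraints. Gu et al. (2026) improve the product-rate condition, in terms of approximation and stochastic errors. The Bayesian efficiency results of Ray & van der Vaart (2020) require smoothness.

The closest work is Ritov et al. (2014). They show that a posterior is $\sqrt n$-consistent at almost every parameter whenever a uniformly $\sqrt n$-consistent estimator exists. Under independent priors the posterior ignores the sampling design, so their argument already yields $\sqrt n$-consistency in the basic missing-data model. We do not claim that case as new, and Theorem 1 shows that it does not extend to all diagrams. Linero (2021) shows that independent priors can be highly informative about selection bias. Amortized causal estimators are trained to approximate posterior quantities under a simulated prior (Bynum et al., 2025; Han et al., 2026). The general guarantees we know for such posteriors give consistency without a rate.

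## 2 Problem Formulation

### 2.1 Data-Generating Process with Multiple Environments

Let $G$ be an acyclic causal diagram on a finite set $V$, with directed and bidirected edges. Each variable $X_v$ takes values in a standard Borel space with a reference probability measure $\mu_v$, and we put $\mu=\bigotimes_v\mu_v$. A single variable may be infinite-dimensional. Each bidirected edge $b$ carries a hidden variable $U_b$, also with a standard Borel state space.

There are environments $e=0,1,\dots,E$, and $0$ is the target. In environment $e$, the hidden variables are independent with laws $\nu_b^e$. Given its parents $X_{\mathrm{pa}(v)}$ and the hidden variables on its edges, $X_v$ has $\mu_v$-density $m_v^e$.

A known set $\Delta_e\subset V$ marks where environment $e$ may differ from the target. That is, $m_v^e=m_v^0$ for $v\notin\Delta_e$, and $\nu_b^e=\nu_b^0$ unless both ends of $b$ are in $\Delta_e$.

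The *mechanisms* are $\omega_v=(m_v^e)_e$ and $\omega_b=(\nu_b^e)_e$. They are measurably parametrized by standard Borel spaces, and $\omega$ denotes all of them. For $S\subset V$, define

$$Q^e[S](x)=\int\prod_{v\in S}m_v^e(x_v\mid x_{\mathrm{pa}(v)},u)\prod_b\nu_b^e(\mathrm du_b).$$

This is the $\mu$-density of $X$ when every variable $v\notin S$ is assigned at random from $\mu_v$. It depends only on $\omega_S$, the mechanisms of the vertices in $S$ and of the bidirected edges touching $S$. If $S\cap\Delta_e=\emptyset$, then $Q^e[S]=Q^0[S]$.

Given $\omega$, the data $\mathcal D$ consist of independent datasets $e=1,\dots,E$. Dataset $e$ contains $n_e=\rho_en$ i.i.d. draws from $Q^e[S_e]$, where the $\rho_e>0$ are fixed and sum to one. A variable outside $S_e$ is either randomized, or is unrecorded and has no child in $S_e$. In the latter case, we fill it in with a draw from $\mu_v$. Data from the target have $\Delta_e=\emptyset$.

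**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Expectations and the norms $\|\cdot\|_p$ of random variables are taken over the mechanisms, the data, and any auxiliary randomization. The *districts* of $S$ are its connected components under the bidirected edges within $S$.

### 2.2 Off-Policy Evaluation and Learning

Let $\mathcal A\subset V$ be the actions. A policy $\pi$ replaces each $m_a^0$, $a\in\mathcal A$, by a known conditional density $\pi_a$ given a specified subset of $\mathrm{pa}(a)$. The reward is a known function $y\in[0,1]$ of some of the variables.

Let $D$ consist of the non-action vertices that are reward variables, or ancestors of reward variables after this replacement. Let $D_1,\dots,D_J$ be the districts of $D$. Integrating out the remaining variables gives the policy value

$$R(\pi)=\int\varphi_\pi M_1\cdots M_J\,\mathrm d\mu,\qquad \varphi_\pi=y\prod_{a\in\mathcal A}\pi_a,\qquad M_j=Q^0[D_j].\tag{1}$$

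OPE estimates $R(\pi)$, and OPL maximizes it over a class $\Pi$.

**Assumption 1 (Overlap).** For some $B\ge1$, we have $1/B\le m_v^e\le B$ and $\pi_a\le B$.

**Assumption 2 (Independent mechanisms).** The parameter $\omega$ is drawn once from a prior $\Lambda$ under which all the $\omega_v$ and $\omega_b$ are mutually independent.

The marginal priors are arbitrary, and the versions of one mechanism in different environments may be dependent. We put $K=B^{|V|}$, so that $1/K\le Q^e[S]\le K$ and $\varphi_\pi\le K$. The symbol $C$ denotes constants depending only on $|V|$, $B$, and $\min_e\rho_e$.

### 2.3 Preliminaries

**Transportability:** We use two operations of Tian & Pearl (2002). Both identities follow directly from the definition of $Q^e$.

- *Removal.* If $v\in S$ has no child in $S$, pass to $S\setminus\{v\}$. We have $Q^e[S\setminus\{v\}]=\int Q^e[S]\,\mathrm d\mu_v$.
- *Split.* If $S=S'\sqcup S''$ and no bidirected edge joins the two parts, pass to $S'$. We have $Q^e[S]=Q^e[S']Q^e[S'']$, and $\omega_{S'}$ and $\omega_{S''}$ have no mechanism in common.

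A set is *reachable* from $S$ if a sequence of these operations produces it.

**Assumption 3 (Transportability).** For each $j$, there is a dataset $e(j)$ such that $D_j$ is reachable from $S_{e(j)}$ and $D_j\cap\Delta_{e(j)}=\emptyset$.

This is the condition tested by the transportability algorithms of Bareinboim & Pearl (2014), Lee et al. (2020), and Correa & Bareinboim (2020), which are complete in their respective settings. Our proofs use only the condition itself.

**Remark 1 (Covariate shift).** The diagram of Kato et al. (2020) has edges $X\to A\to Y$ and $X\to Y$. The historical data have $S_1=V$ and $\Delta_1=\{X\}$. The evaluation data have $S_2=\{X\}$ and $\Delta_2=\emptyset$.

**Remark 2 (Identification is still needed).** Suppose that two parameters give the same data law and different values. Draw each mechanism independently from its two versions. This product prior charges both parameters, so no estimator is consistent under it.

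## 3 Lower Bound under Independent Mechanisms

Consider the diagram

$$W\to A\to Y,\qquad Y\leftrightarrow W\leftrightarrow H\leftrightarrow A,\qquad X\to W,\,A,\,Y,\,H,\tag{2}$$

with $A\in\{0,1\}$ and $Y,H\in\{-1,1\}$. There is one observational dataset from the target. The policy sets $A=1$, and the reward is $(1+YH)/2$.

The districts of $D$ are $\{X\}$, $\{H\}$, and $\{Y\}$. A split reaches $\{X\}$. To reach $\{H\}$, remove $Y,A,W$ and split. To reach $\{Y\}$, remove $H$, split to $\{W,Y\}$, and remove $W$. Thus Assumption 3 holds. In terms of the observed law $P$,

$$R(\pi)=\tfrac12+\tfrac12\,\mathbb E_P\Big[\mathbb E_P[H\mid X]\ \mathbb E_P[Y\mid X,W,A=1]\Big].$$

Under Assumption 1 this functional has a bounded influence function, so its efficiency bound is finite.

**Theorem 1 (Lower bound).** *For diagram (2), there are state spaces and a single prior satisfying Assumptions 1 and 2, with $B=2$, such that every sequence of estimators $\tilde R_n$ satisfies*

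$$n^{1/4+\epsilon}\,\|\tilde R_n-R(\pi)\|_2\to\infty\qquad\text{for every }\epsilon>0.$$

*The estimators may use the prior.*

In the construction, the independent mechanisms behind $W$ and $A$ align slightly by chance within each stratum of $X$. This creates a small error in the estimated mean of $Y$, whose sign the data do not reveal. Such errors would ordinarily cancel across strata. However, $H$ is confounded with both $W$ and $A$, and multiplying by its mean makes the errors accumulate.

## 4 OPE under Independent Mechanisms

Our estimator is the posterior mean

$$\hat R(\pi)=\mathbb E[R(\pi)\mid\mathcal D].$$

It is a direct method, and its definition involves no transport formula, density ratio, or tuning parameter.

**Theorem 2 (Universal rate).** *Under Assumptions 1–3, for all $n$ and all $p\ge2$,*

$$\|\hat R(\pi)-R(\pi)\|_p\le C\sqrt p\;n^{-1/4}.$$

Hence $O(\epsilon^{-4})$ observations suffice for accuracy $\epsilon$, whatever the dimension or roughness of the mechanisms. By Theorem 1, the exponent cannot be improved.

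We prove Theorem 2 by comparing $\hat R$ with an auxiliary estimator built from two lemmas. An *$(N,c)$-sample* from a density $M$ consists of $N$ i.i.d. slots. Each slot contains a draw from $M$ with probability $c$ and is otherwise empty. For such a sample, write

$$\hat M\psi=\frac1{cN}\sum_{i\text{ nonempty}}\psi(x_i).$$

The first lemma carries out the identification algorithm on the sample itself.

**Lemma 1 (Simulation of experiments).** *Suppose Assumptions 1 and 2 hold and $T$ is reachable from $S_e$. There are a constant $c\ge K^{-|V|}$ and a randomized function of dataset $e$ whose output, conditionally on $\omega_T$, is exactly an $(n_e,c)$-sample from $Q^e[T]$.*

The simulation is rejection sampling with a posterior draw in place of the unknown weight. The draw need not be close to the true weight.

The guarantee conditions on $\omega_T$ only. Thus the sampling error for one factor in (1) may be correlated with the other factors, which is what Theorem 1 exploits. The second lemma gives a reconstruction of each factor that is stable under arbitrary errors. It combines moment balancing, as in kernel mean matching (Huang et al., 2006), with the stability of strongly convex minimization (Bousquet & Elisseeff, 2002).

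**Lemma 2 (Stable reconstruction).** *Let $\eta$ be the law of a uniformly bounded random function $\psi$, and let $p\ge2$ and $\lambda>0$. Define $\Gamma:L^2(\mu)\to L^p(\eta)$ by $(\Gamma g)(\psi)=\langle g,\psi\rangle$. For $z\in L^p(\eta)$, put*

$$\Phi(z)=\operatorname*{arg\,min}_{0\le g\le K}\ \|\Gamma g-z\|_{L^p(\eta)}^2+\lambda\|g\|_\mu^2.$$

*Then, for all $0\le M\le K$ and all $z,z'$,*

$$\|\Gamma(\Phi(\Gamma M)-M)\|_{L^p(\eta)}\le K\sqrt\lambda,\tag{3}$$

$$\|\Phi(z)-\Phi(z')\|_\mu\le\sqrt{p/\lambda}\;\|z-z'\|_{L^p(\eta)}.\tag{4}$$

**Algorithm 1 (Auxiliary estimator).** Given $p$, put $\lambda=p/\sqrt n$. For $j=1,\dots,J$:

1. Let $\eta_j$ be the law under $\Lambda$ of $\Psi_j=\varphi_\pi\,\bar g_1\cdots\bar g_{j-1}M_{j+1}\cdots M_J$. Let $\Gamma_j,\Phi_j$ be the corresponding maps of Lemma 2, and define the random function $\bar g_j=\Phi_j(\Gamma_jM_j)$. The law and the two maps depend only on the prior and on $\pi,p,\lambda$.
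2. Simulate a sample from $M_j$ by Lemma 1, and set $\hat z_j(\psi)=\hat M_j\psi$.
3. Set $\hat g_j=\Phi_j(\hat z_j)$.

Return $\tilde R=\int\varphi_\pi\hat g_1\cdots\hat g_J\,\mathrm d\mu$.

The function $\hat g_j$ need not approximate $M_j$ in $L^2(\mu)$. It only has to reproduce the integral of $M_j$ against the other factors.

Next, we consider fixed parameters and misspecified priors. In both statements, $\hat R$ is still computed from $\Lambda$.

**Corollary 1 (Robustness).** *Suppose Assumptions 1–3 hold.*

*(i) For each $\delta\in(0,1)$, outside a set of parameters of $\Lambda$-probability at most $\delta$,*

$$\mathbb E[(\hat R(\pi)-R(\pi))^2\mid\omega]\le C\log(2/\delta)\,n^{-1/2}.$$

*(ii) If $\omega$ is instead drawn from any law $\Lambda'$, possibly with dependent mechanisms, then*

$$\mathbb E_{\Lambda'}[(\hat R(\pi)-R(\pi))^2]\le C\{1+\mathrm{KL}(\Lambda'\|\Lambda)\}\,n^{-1/2}.$$

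**Remark 3 (Unknown prior).** Let $\Lambda_1,\Lambda_2,\dots$ be any countable family of product priors. Mix their marginals with weights $w_k>0$, and let $\Lambda$ be the product of these mixtures. If there are $d$ mechanisms, then $\mathrm{KL}(\Lambda_k\|\Lambda)\le d\log(1/w_k)$. Thus one estimator attains $n^{-1/4}$ under every member of the family.

## 5 Diagrams with Faster Rates

### 5.1 Root-$n$ Consistency and Efficiency

The rate improves when the districts can be identified by a common system of splits. A *plan* is a list $(T_j)_{j\in\mathcal J}$ with $\mathcal J\subset\{1,\dots,J\}$ and $T_j\supset D_j$. We define *separable* plans by three rules.

1. The empty plan is separable, as is a plan with a single entry $T_j=D_j$.
2. A plan is separable if a removal in one of its entries gives a separable plan.
3. Suppose $\bigcup_jT_j=V'\sqcup V''$, where the parts are nonempty and no bidirected edge joins them. The plan is separable if both $(T_j\cap V')_{j:D_j\subset V'}$ and $(T_j\cap V'')_{j:D_j\subset V''}$ are separable.

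The problem is *separable* if the datasets in Assumption 3 can be chosen so that $(S_{e(j)})_{j\le J}$ is separable.

For example, a transportable problem is separable whenever each district of $V$ contains at most one $D_j$. To see this, split along the districts of $V$ and intersect each reaching sequence with the relevant district. This covers the front-door diagram, every problem with $J=1$, and every diagram without bidirected edges.

**Theorem 3 (Root-$n$ rate).** *If Assumptions 1–3 hold and the problem is separable, then $\|\hat R(\pi)-R(\pi)\|_p\le C\sqrt{p/n}$ for all $p\ge2$.*

Now suppose that $G$ has no bidirected edges. For $v\in D$, let $E_v=\{e:v\in S_e\setminus\Delta_e\}$. Let $p_v^e$ be the density of $X_{\mathrm{pa}(v)}$ in dataset $e$, and put $p_v=\sum_{e\in E_v}\rho_ep_v^e$. In the target under $\pi$, let $q_v$ be the density of $X_{\mathrm{pa}(v)}$, and let $y_v$ be the mean reward given $(X_v,X_{\mathrm{pa}(v)})$. Define

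$$\Upsilon(\pi)=\sum_{v\in D}\int\frac{q_v^2}{p_v}\,\mathrm{var}_{m_v^0}[y_v\mid x_{\mathrm{pa}(v)}]\,\mathrm d\mu.\tag{5}$$

This is the efficiency bound at $\omega$ (Appendix A.7). In the setting of Remark 1, it reduces to the bound of Kato et al. (2020, Theorem 1).

**Theorem 4 (Efficiency).** *If Assumptions 1–3 hold and $G$ has no bidirected edges, then*

$$\limsup_{n\to\infty}n\,\mathbb E[(\hat R(\pi)-R(\pi))^2]\le\mathbb E[\Upsilon(\pi)].$$

The inequality can be strict, for example when the prior is a point mass.

### 5.2 Comparison of Rates

Table 1 summarizes the results. The same estimator attains every entry of the last column.

**Table 1.** Worst-case root mean squared error over the diagrams and priors in each class.

| Class of problems | Arbitrary priors | Independent mechanisms |
|---|---|---|
| No hidden confounding | Does not tend to zero | $n^{-1/2}$, within the average efficiency bound for each fixed prior |
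| Separable | Does not tend to zero | $n^{-1/2}$ |
| All transportable | Does not tend to zero | $n^{-1/4}$, with sharp exponent |

## 6 OPL under Independent Mechanisms

Equip $\Pi$ with the distance $\int|\prod_a\pi_a-\prod_a\pi'_a|\,\mathrm d\mu$. For deterministic choices of one finite action with uniform $\mu_a$, this is a multiple of the Hamming distance. Let $\Pi_\epsilon\subset\Pi$ be a finite $\epsilon$-net, and let $\hat\pi$ maximize $\hat R$ over $\Pi_\epsilon$.

**Theorem 5 (Regret bound).** *Suppose Assumptions 1–3 hold. Put $\gamma=1/2$ if the problem is separable, and $\gamma=1/4$ otherwise. For every law $\Lambda'$ of the mechanisms,*

$$\mathbb E_{\Lambda'}\Big[\sup_{\pi\in\Pi}R(\pi)-R(\hat\pi)\Big]\le K\epsilon+C\,n^{-\gamma}\sqrt{1+\log|\Pi_\epsilon|+\mathrm{KL}(\Lambda'\|\Lambda)}.$$

For binary policies of VC dimension $d$ and $\Lambda'=\Lambda$, the regret is $O(n^{-\gamma}\sqrt{d\log n})$. Unlike the regret bound of Kato et al. (2020), this is an average over the mechanisms. It requires no nuisance rates and applies to every transportable problem.

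## 7 Conclusion and Future Direction

Under overlap and independent mechanisms, transportability implies a dimension-free convergence rate, and the worst-case exponent is exactly $1/4$. Separable problems have exponent $1/2$.

We have not determined the exponent of each individual diagram, and we do not claim that separability is necessary for the rate $n^{-1/2}$. The lower bound uses random laws for the hidden variables, and the worst-case exponent when those laws are known remains open. Our constants grow quickly with $|V|$, and we do not address the computation of the posterior.

## Broader Impact

Independence of mechanisms is a substantive assumption. It may fail when, for example, a logging policy was tuned using knowledge of the reward. Our results also imply that simulations with independently drawn mechanisms omit the hardest instances. Good performance on such simulations should not be read as a worst-case guarantee.

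## Appendix A. Proofs

### A.1 Basic Facts

**(F1)** If $\tilde\theta$ is a randomized estimator of $\theta$ based on $O$, then $\|\theta-\mathbb E[\theta\mid O]\|_p\le2\|\theta-\tilde\theta\|_p$.

Indeed, let $\zeta$ be the independent auxiliary randomness. Then $\theta-\mathbb E[\theta\mid O]=(\theta-\tilde\theta)-\mathbb E[\theta-\tilde\theta\mid O,\zeta]$, and conditional expectation is a contraction.

**(F2)** For an $(N,c)$-sample from a fixed $M$ and a fixed bounded $\psi$, Hoeffding's inequality gives

$$\|\hat M\psi-\langle M,\psi\rangle\|_p\le C\|\psi\|_\infty\,c^{-1}\sqrt{p/N}.$$

**(F3)** If independent parameters enter a likelihood through separate factors, then they are conditionally independent given the data, by Bayes' formula.

### A.2 Proof of Theorem 1

We first construct a finite model for one sample size, and then combine these models. Step 1 uses moment matching, a device going back to Lepski et al. (1999).

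**Step 1: Construction.** Fix an integer $L\ge1$ and distinct points $\tau_0,\dots,\tau_L\in[1/4,3/4]$. Lagrange interpolation gives weights $\ell_s$ such that $\sum_s\ell_sP(\tau_s)=P(0)$ for every polynomial $P$ of degree at most $L$. Put $\beta=1/\sum_s|\ell_s|$. Let $(\tau,\varepsilon)$ equal $(\tau_s,\operatorname{sign}\ell_s)$ with probability $\beta|\ell_s|$. Then

$$\mathbb E[\varepsilon P(\tau)]=\beta P(0)\qquad(\deg P\le L).\tag{6}$$

Put $k=\lceil n^{(1+1/L)/2}\rceil$ and $m=100k+1$, and take $n$ large enough that $k\ge1200/\beta^2$. Let $X$ be uniform on $\{1,\dots,k\}$ and let $W\in\{1,\dots,m\}$. All reference measures are uniform. Draw the following independently.

- The hidden law on $A\leftrightarrow H$ is a point mass at an array $(\tau_{xw},\varepsilon_{xw})$ of i.i.d. copies of $(\tau,\varepsilon)$.
- The hidden law on $W\leftrightarrow H$ is a point mass at an array $(u_{xw})$ of i.i.d. fair signs.
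- The mechanism of $Y$ has i.i.d. parameters $g_1,\dots,g_k$ with density $\kappa(g)=8\cos^2(4\pi g)$ on $[-1/8,1/8]$.
- The mechanism of $H$ has one parameter, a fair sign $\sigma$.

The hidden variable on $W\leftrightarrow Y$ is a fair sign $U$, drawn anew for each unit. Put

$$\bar u_x=\frac1m\sum_wu_{xw},\qquad s_x=\operatorname{sign}\sum_w\varepsilon_{xw}u_{xw},\qquad h_x=\sigma s_x.$$

The sum defining $s_x$ is nonzero because $m$ is odd. Given their parents and hidden variables, the variables are generated as follows.

- $W$ has density $1+U(u_{xw}-\bar u_x)/4$.
- $A=1$ with probability $\tau_{xw}$.
- $Y$ has mean $A(g_x+U/4)$.
- $H$ has mean $h_x/2$.

Each kernel uses only the inputs allowed by (2), and all densities lie in $[1/2,3/2]$. Hence Assumptions 1 and 2 hold with $B=2$.

Put $g'_x=g_x-\bar u_x/16$. Given the mechanisms, $(X,W)$ is uniform, and the conditional mean of $U$ given $(x,w)$ is $(u_{xw}-\bar u_x)/4$. Thus $Y$ has mean $A(g'_x+u_{xw}/16)$ given $(x,w,A)$. Also, $H$ is independent of $(W,A,Y)$ given $X$. The policy value is

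$$R=\frac12+\frac1{4k}\sum_xg_xh_x=\frac12+\frac1{4k}\sum_xg'_xh_x+\frac{\sigma Z}{64},\qquad Z=\frac1k\sum_x\bar u_xs_x.\tag{7}$$

**Step 2: A nearby prior.** Let $\Lambda^*$ be the law under which the $g'_x$, rather than the $g_x$, are i.i.d. from $\kappa$ and independent of $(\tau,\varepsilon,u,\sigma)$.

The function $\sqrt\kappa$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$-norm $16\pi^2$. Therefore

$$\int\big(\sqrt{\kappa(g+t)}-\sqrt{\kappa(g)}\big)^2\,\mathrm dg\le16\pi^2t^2.$$

This squared Hellinger distance is subadditive over products, and its square root bounds total variation. Conditioning on $u$ and using $\mathbb E\bar u_x^2=1/m$, we obtain

$$\mathrm{TV}(\Lambda,\Lambda^*)\le\Big(\frac{16\pi^2k}{16^2m}\Big)^{1/2}<0.08.\tag{8}$$

The same bound holds for the joint laws of the parameters and the data. Steps 3 and 4 work under $\Lambda^*$.

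**Step 3: The sign $\sigma$ is hidden.** Let $\mathcal E$ be the event that no cell $(x,w)$ contains more than $L$ observations. A union bound gives

$$\mathbb P(\mathcal E^c)\le n^{L+1}/(km)^L\le0.01.$$

Condition on $g'$ and on the observed pairs $(X_i,W_i)$, and suppose $\mathcal E$ holds. The parameters $(\tau,\varepsilon,u)$ and the observations $(A_i,Y_i)$ are then independent across cells.

In one cell, the likelihood of these observations is $\tau^a(1-\tau)^bf(u)$. Here $a$ and $b$ count the observations with $A=1$ and $A=0$, so $a+b\le L$, and $f$ is constant if $a=0$. We have

$$\mathbb E[\varepsilon u\,\tau^a(1-\tau)^bf(u)]=\mathbb E[\varepsilon\tau^a(1-\tau)^b]\;\mathbb E[uf(u)]=0.$$

Indeed, the first factor vanishes by (6) if $a\ge1$, and the second vanishes if $a=0$.

Consequently, given $g'$ and all $(X_i,W_i,A_i,Y_i)$, the products $\varepsilon_{xw}u_{xw}$ are i.i.d. fair signs, independent of $\sigma$. The same is true of the $s_x$. Hence $h=\sigma s$ is conditionally independent of $\sigma$. The law of the $H_i$ depends only on $h$ and the $X_i$. We conclude that, on $\mathcal E$, the sign $\sigma$ is fair given $(\mathcal D,g',h)$.

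**Step 4: The value depends on $\sigma$.** Unconditionally, the signs $\xi_{xw}=\varepsilon_{xw}u_{xw}$ are i.i.d. fair and independent of the $\varepsilon_{xw}$. Since $\mathbb E\varepsilon=\beta$,

$$\mathbb E[\bar u_xs_x]=\beta\,\mathbb E\Big|\frac1m\sum_w\xi_{xw}\Big|\ge\frac\beta{\sqrt{3m}}.$$

Here we used $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ for the sum $S$ of the signs. The variables $\bar u_xs_x$ are i.i.d. with variance at most $1/m$. Put $z_0=\beta/\sqrt{12m}$. Chebyshev's inequality gives

$$\mathbb P(Z<z_0)\le12/(k\beta^2)\le0.01.$$

Given any randomized estimator $\tilde R$, guess $\sigma$ by the sign of $\tilde R-\frac12-\frac1{4k}\sum_xg'_xh_x$, breaking ties arbitrarily. By Step 3, this guess is wrong with probability at least $0.495$. If it is wrong and $Z\ge z_0$, then (7) gives $|\tilde R-R|\ge z_0/64$.

By (8), the latter event has probability at least $0.495-0.01-0.08>0.4$ under $\Lambda$. Thus, for some $c_L>0$ and all sufficiently large $n$,

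$$\|\tilde R-R\|_2\ge c_L\,n^{-(1+1/L)/4}.\tag{9}$$

**Step 5: A single prior.** For each pair of integers $L,t\ge1$, take an independent copy of the model in Step 1 for sample size $2^t$. Let $X$ record a block $(L,t)$, chosen with probability $w_{L,t}=2^{-L}/\{t(t+1)\}$, together with a uniform stratum within that block. Take this law as $\mu_X$.

Let $W\in[0,1)$ have Lebesgue reference measure, and represent the $m$ cells of each block by equal intervals. Each mechanism now lists its versions in all the blocks. Assumptions 1 and 2 still hold, and $R=\sum_{L,t}w_{L,t}R_{L,t}$.

Fix $L$ and put $t=\lceil\log_2n\rceil$. Give the statistician the mechanisms of every other block and $2^t$ observations from block $(L,t)$. The original data can be simulated from this information. By (9), every estimator satisfies

$$\|\tilde R_n-R\|_2\ge w_{L,t}\,c_L\,(2n)^{-(1+1/L)/4}$$

for large $n$. Choosing $L>1/(4\epsilon)$ proves the theorem. ∎

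### A.3 Proof of Lemma 1

We omit $e$ and use induction along the reaching sequence. Suppose that $O$ is, conditionally on $\omega_S$, an $(N,c)$-sample from $Q[S]$. This holds initially with $S=S_e$, $N=n_e$, and $c=1$.

**Removal.** In each nonempty slot, replace coordinate $v$ by a fresh draw from $\mu_v$. Given $\omega_S$, the result is an $(N,c)$-sample from $Q[S\setminus\{v\}]$. This law depends only on $\omega_{S\setminus\{v\}}$, so the statement also holds conditionally on $\omega_{S\setminus\{v\}}$.

**Split.** Write $\omega'=\omega_{S'}$ and $\omega''=\omega_{S''}$. These are independent, and the likelihood of $O$ is proportional to

$$\prod_{i\text{ nonempty}}Q[S'](x_i)\ \prod_{i\text{ nonempty}}Q[S''](x_i).$$

By (F3), they are conditionally independent given $O$. Using fresh randomness, draw $\tilde\omega''$ from the conditional law of $\omega''$ given $O$. Then

$$(\omega',\tilde\omega'',O)\overset{d}{=}(\omega',\omega'',O).\tag{10}$$

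Let $\tilde Q[S'']$ be the factor determined by $\tilde\omega''$. Retain each observation $x_i$ independently with probability $1/\{K\tilde Q[S''](x_i)\}\le1$, and empty its slot otherwise.

If we used $\omega''$ in place of $\tilde\omega''$, then given $(\omega',\omega'')$ the slots would be i.i.d., with nonempty part of density

$$\frac{c\,Q[S']\,Q[S'']}{K\,Q[S'']}=\frac cK\,Q[S'].$$

This does not depend on $\omega''$. By (10), the actual output is an $(N,c/K)$-sample from $Q[S']$ conditionally on $\omega'$. There are at most $|V|$ splits, which gives the bound on $c$. ∎

### A.4 Proof of Lemma 2

The objective is continuous and strongly convex on a closed convex subset of $L^2(\mu)$, so it has a unique minimizer. When $z=\Gamma M$, its value at $g=M$ is at most $\lambda K^2$. This proves (3).

Let $F(a)=\|a\|_{L^p(\eta)}^2$. For $p\ge2$, this function is convex and differentiable, and it satisfies the smoothness inequality

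$$F(a+d)\le F(a)+F'(a)[d]+(p-1)F(d)\tag{11}$$

(see Pinelis, 1994, Proposition 2.1).

Put $g=\Phi(z)$, $g'=\Phi(z')$, $a=\Gamma g-z$, $a'=\Gamma g'-z'$, and $d=z'-z$. Then $\Gamma(g'-g)=a'+d-a$. The two optimality conditions give

$$F'(a)[a'+d-a]+2\lambda\langle g,g'-g\rangle\ge0,\qquad F'(a')[a-a'-d]+2\lambda\langle g',g-g'\rangle\ge0.$$

Adding them, and then using convexity and (11), we get

$$\begin{aligned}2\lambda\|g'-g\|_\mu^2&\le F'(a)[a'+d-a]+F'(a')[a-a']-F'(a')[d]\\&\le\{F(a'+d)-F(a)\}+\{F(a)-F(a')\}-F'(a')[d]\\&\le(p-1)F(d).\end{aligned}$$

This proves (4). ∎

### A.5 Proof of Theorem 2

We analyze Algorithm 1. The maps $\Phi_j$ are continuous by (4). We fix jointly measurable versions of the $\Psi_j$ with $0\le\Psi_j\le K^J$. Put $\bar R=\int\varphi_\pi\bar g_1\cdots\bar g_J\,\mathrm d\mu$.

**Step 1: Approximation error.** No bidirected edge joins different districts of $D$, so $M_1,\dots,M_J$ are independent. Each $\bar g_j$ is a deterministic function of $M_j$. Hence $\Psi_j$ is independent of $(M_j,\bar g_j)$, and (3) gives

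$$\mathbb E|\langle\bar g_j-M_j,\Psi_j\rangle|^p=\mathbb E\,\|\Gamma_j(\bar g_j-M_j)\|_{L^p(\eta_j)}^p\le(K\sqrt\lambda)^p.$$

Replacing the factors in (1) one at a time shows that $\bar R-R(\pi)=\sum_j\langle\bar g_j-M_j,\Psi_j\rangle$. Therefore

$$\|\bar R-R(\pi)\|_p\le JK\sqrt\lambda.$$

**Step 2: Sampling error.** By Assumption 3, $M_j=Q^{e(j)}[D_j]$ and Lemma 1 applies. Condition on $\omega_{D_j}$ and apply (F2) to each fixed $\psi$. Fubini's theorem gives

$$\mathbb E\,\|\hat z_j-\Gamma_jM_j\|_{L^p(\eta_j)}^p=\int\mathbb E|\hat M_j\psi-\langle M_j,\psi\rangle|^p\,\eta_j(\mathrm d\psi)\le\big(C\sqrt{p/n}\big)^p.$$

By (4), $(\mathbb E\|\hat g_j-\bar g_j\|_\mu^p)^{1/p}\le Cp/\sqrt{\lambda n}$. All the factors lie in $[0,K]$, so

$$|\tilde R-\bar R|\le K^J\sum_j\|\hat g_j-\bar g_j\|_\mu.$$

This inequality is deterministic. It therefore holds however the simulated samples depend on each other and on the other mechanisms.

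**Step 3: Conclusion.** With $\lambda=p/\sqrt n$, the two steps give

$$\|\tilde R-R(\pi)\|_p\le C\Big(\sqrt\lambda+\frac p{\sqrt{\lambda n}}\Big)=2C\sqrt p\;n^{-1/4}.$$

Fact (F1) transfers this bound to $\hat R(\pi)$. ∎

### A.6 Proof of Theorem 3

We prove the following claim by induction on the definition of a separable plan. Take any product prior satisfying Assumption 1 and any bounded $\varphi$. Suppose that, given $\omega$, the data $O$ consist of independent $(N,c)$-samples from $Q^{e(j)}[T_j]$, $j\in\mathcal J$. Then

$$\theta=\int\varphi\prod_{j\in\mathcal J}M_j\,\mathrm d\mu$$

has a randomized estimator with $L^p$ error at most $C\|\varphi\|_\infty c^{-1}\sqrt{p/N}$.

Under rule 1, either $\theta$ is known or the claim is (F2). Under rule 2, resample the removed coordinate and apply the induction hypothesis.

Under rule 3, put $\omega'=\omega_{V'}$ and $\omega''=\omega_{V''}$. Every likelihood factor splits across $V'$ and $V''$, so (F3) shows that $\omega'$ and $\omega''$ are independent given $O$. Hence

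$$\theta-\mathbb E[\theta\mid O]=\big\{\theta-\mathbb E[\theta\mid O,\omega'']\big\}+\mathbb E\big[\theta-\mathbb E[\theta\mid O,\omega']\ \big|\ O,\omega''\big].$$

It follows that

$$\|\theta-\mathbb E[\theta\mid O]\|_p\le\|\theta-\mathbb E[\theta\mid O,\omega'']\|_p+\|\theta-\mathbb E[\theta\mid O,\omega']\|_p.\tag{12}$$

To bound the first term, condition on $\omega''$. The prior remains a product prior. Each $D_j$ lies in one of the two parts, and the factors $M_j$ with $D_j\subset V''$ are now known and can be absorbed into $\varphi$.

For $D_j\subset V'$, retain each observation of sample $j$ with the known probability $1/\{KQ^{e(j)}[T_j\cap V'']\}$. Given $\omega$, this produces independent $(N,c/K)$-samples from $Q^{e(j)}[T_j\cap V']$. The induction hypothesis and (F1) bound the first term of (12), uniformly in $\omega''$. The second term is symmetric. Rule 3 is nested at most $|V|$ times, so the constant has the required form.

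Finally, allot $N=\lfloor\min_en_e/|V|\rfloor$ separate observations of dataset $e(j)$ to each $j$. Apply the claim with $\varphi=\varphi_\pi$, followed by (F1). If $N=0$, the theorem follows from $0\le R\le1$ after enlarging $C$. ∎

### A.7 Proof of Theorem 4

We first verify that (5) is the efficiency bound. Perturb each $m_v^0$ by a score $s_v(x_v,x_{\mathrm{pa}(v)})$ with conditional mean zero. The derivative of $R$ and the information per observation are, respectively,

$$\sum_{v\in D}\int q_v\,y_vs_v\,m_v^0\,\mathrm d\mu\qquad\text{and}\qquad\sum_{v\in D}\int p_v\,s_v^2\,m_v^0\,\mathrm d\mu.$$

The remaining kernels do not enter $R$ and have orthogonal scores. By the Cauchy–Schwarz inequality, the largest ratio of the squared derivative to the information is (5). It is attained when $s_v$ is $q_v/p_v$ times the conditionally centered $y_v$.

**Step 1: Reduction to one mechanism.** By (F3), the $\omega_v$ are independent given $\mathcal D$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected coordinatewise variances. Applying it conditionally on $\mathcal D$ gives

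$$\mathbb E[(\hat R-R)^2]\le\sum_{v\in D}\mathbb E\big[\mathrm{var}(R\mid\mathcal D,\omega_{-v})\big],\tag{13}$$

where $\omega_{-v}$ denotes all mechanisms other than $\omega_v$. The $v$-th term is at most the mean squared error of any estimator that knows $\omega_{-v}$.

**Step 2: An estimator that knows $\omega_{-v}$.** By acyclicity, the densities $p_v^e$ do not depend on $\omega_v$. Neither does $q_vy_v$, which is an integral of $y$ times all the other kernels under $\pi$. Thus $\psi=q_vy_v/p_v$ is known and bounded by $C$. Put $f=\int\psi\,m_v^0\,\mathrm d\mu_v$, so that $R=\int fp_v\,\mathrm d\mu$.

Set aside $\lceil\sqrt n\rceil$ observations from one dataset $e\in E_v$. Use sample means to estimate the first $\lfloor n^{1/4}\rfloor$ coefficients of $fp_v^e$ in a fixed orthonormal basis of $L^2(\mu_{\mathrm{pa}(v)})$, or all of them if there are fewer. Divide the resulting series by $p_v^e$ and clip it to $[0,\|\psi\|_\infty]$ to obtain $\hat f$.

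The total variance of the coefficients is $O(n^{-1/4})$, and the truncation error tends to zero. Hence $\mathbb E[\|\hat f-f\|_\mu^2\mid\omega]\to0$ for every $\omega$.

Let $\mathbb P_e$ denote the average over the remaining observations of dataset $e$, and put

$$\tilde R_v=\int\hat fp_v\,\mathrm d\mu+\sum_{e\in E_v}\rho_e\,\mathbb P_e(\psi-\hat f).$$

This estimator is unbiased given $(\omega,\hat f)$. With $\Upsilon_v$ denoting the $v$-th term of (5),

$$n\,\mathrm{var}(\tilde R_v\mid\omega,\hat f)\le(1+o(1))\Big\{\Upsilon_v+\int(\hat f-f)^2p_v\,\mathrm d\mu\Big\}.$$

The right side is uniformly bounded. Dominated convergence gives $\limsup_n n\,\mathbb E[(\tilde R_v-R)^2]\le\mathbb E[\Upsilon_v]$. Summing in (13) proves the theorem. ∎

### A.8 Proofs of Corollary 1 and Theorem 5

Put $\Xi_\pi=\hat R(\pi)-R(\pi)$. Theorems 2 and 3 give $\|\Xi_\pi\|_p\le s\sqrt p$ with $s=Cn^{-\gamma}$, where $\gamma=1/4$ is always allowed. Since $k^k/k!\le\mathrm e^k$,

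$$\mathbb E\exp\Big(\frac{\Xi_\pi^2}{4\mathrm es^2}\Big)\le\sum_{k\ge0}\frac{(2k)^k}{(4\mathrm e)^kk!}\le2.\tag{14}$$

By Markov's inequality, the conditional expectation of this exponential given $\omega$ is at most $2/\delta$ outside a set of probability $\delta$. Jensen's inequality then gives Corollary 1(i).

The joint laws of $(\omega,\mathcal D)$ under $\Lambda'$ and $\Lambda$ have divergence $\mathrm{KL}(\Lambda'\|\Lambda)$. The Donsker–Varadhan inequality thus gives

$$\mathbb E_{\Lambda'}[F]\le\mathrm{KL}(\Lambda'\|\Lambda)+\log\mathbb E_\Lambda[\exp F]$$

for every bounded $F(\omega,\mathcal D)$. For a finite class $\Pi_0$, take $F=\max_{\pi\in\Pi_0}\Xi_\pi^2/(4\mathrm es^2)$ and use (14) to obtain

$$\mathbb E_{\Lambda'}\Big[\max_{\pi\in\Pi_0}\Xi_\pi^2\Big]\le4\mathrm es^2\big\{\mathrm{KL}(\Lambda'\|\Lambda)+\log(2|\Pi_0|)\big\}.\tag{15}$$

A singleton class gives Corollary 1(ii).

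Finally, $yQ^0[D]\le K$, so $R$ is $K$-Lipschitz for the distance of Section 6. The definition of $\hat\pi$ therefore gives

$$\sup_{\pi\in\Pi}R(\pi)-R(\hat\pi)\le K\epsilon+2\max_{\pi\in\Pi_\epsilon}|\Xi_\pi|.$$

Taking expectations and applying (15) proves Theorem 5. ∎
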